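# Detection of a Sparse Change in Spatially Correlated High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the detection of a sparse mean change in Gaussian time series that are correlated across sequences as well as over time. The sharp detection boundary, previously known for independent sequences, is expressed through a capacity of the spatial correlation matrix. In the very sparse regime the result holds for every correlation matrix. In the moderately sparse regime it holds under a spectral condition met by every stationary field with a spectral density. One polynomial-time algorithm attains the boundary, and no algorithm does better. Under spatial long memory a new phase appears, in which the required spacing of change-points grows polynomially instead of logarithmically.

## 1 Introduction

Suppose that $N$ time series of length $T$ are observed, and that at some unknown time at least $V$ of them change mean by at least $\Delta$. We ask how large the distance $h$ to the neighbouring change-points must be for detection to be possible.

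For a single vector of independent normal scores, the sparse detection boundary is due to Ingster [1] and Donoho and Jin [2]. Chan and Walther [3] extended it to aligned signals with $\log T\sim N^\zeta$, using penalized higher-criticism and Berk–Jones [4] statistics. Hu, Huang, Chen and Chan [5] obtained the sharp constants for multiple change-points, and Xiang and Gao [6] treated a single change-point. The observations in these papers are independent.

For one stationary sequence, Enikeeva, Munk, Pohlmann and Werner [7] showed that the boundary is governed by the long-run variance. Huang [8] allowed temporal dependence in many sequences. Theorem 1 of [8] states that a sparsity likelihood algorithm succeeds when $h/B(h)$, with $B(h)$ a variance factor, is $1+\epsilon$ times

$$
\frac{4\log T}{V\Delta^2}\ \text{ if } V=o\Big(\frac{\log T}{\log N}\Big),\qquad
\frac{4\rho_Z(\beta,\zeta)\log N}{\Delta^2}\ \text{ if } V\sim N^{1-\beta},\ \tfrac{1-\zeta}2<\beta<1-\zeta. \tag{1}
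$$

The constant $\rho_Z$ is recalled in Section 3. That theorem requires independent sequences, and removing this assumption is left as future work in [8].

Less is known under spatial dependence. Liu, Gao and Samworth [9] give minimax rates for a single change-point, covering dense changes under a general spatial covariance and sparse changes under equicorrelation. Wang, Zhou, Liu and Feng [10] construct sparsity-adaptive tests and leave strong cross-sectional dependence open. For a single vector, Hall and Jin [11, 12] study higher criticism under correlation with randomly placed signals, and Kotekal and Gao [13] find rates under equicorrelation. To our knowledge, the sharp constants for the problem of [5, 8] have not been found for correlated sequences.

In this work we find these constants, with matching lower bounds, for each given correlation matrix in a large class. Both boundaries in (1) are special cases of one formula, (6) below. We also show that if the correlation matrix is unknown and has norm at most $\Lambda$, the exact cost is to replace $\log T$ by $\Lambda\log T$.

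Section 2 describes the model and the algorithm. Section 3 states the theorems, and Section 4 evaluates the boundary in examples. Section 5 discusses what is not covered. The proofs are in the Appendix.

## 2 Multivariate normal model with spatial dependence and change-point detection

Let $\mathbf X_t=(X_t^1,\dots,X_t^N)'$, $1\le t\le T$, be jointly normal with means $\boldsymbol\mu_t$ and

$$
\operatorname{Cov}(X_t^n,X_u^m)=R_{nm}\,\gamma(t-u). \tag{2}
$$

Here $R$ is a correlation matrix, possibly singular, and $\gamma$ is an autocovariance function. As in [8], which treats $R=I$, the covariance is known. Remark 2 relaxes the product form, and Theorem 3 treats unknown $R$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $\bar{\mathbf X}_{st}$ be the average of $\mathbf X_{s+1},\dots,\mathbf X_t$. Define $B(w)$, assumed positive, by $\operatorname{Var}(\bar X^n_{t,t+w}-\bar X^n_{t-w,t})=2B(w)/w$. This is how $B$ enters the proofs of [8]. The vector

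$$
\mathbf Z_{tw}=\sqrt{\frac{w}{2B(w)}}\,(\bar{\mathbf X}_{t,t+w}-\bar{\mathbf X}_{t-w,t})
$$

is normal with covariance $R$. We now define a score for such a vector $\mathbf Z$.

For $\lambda\in\{0,1,\dots,N\}$, let $P_\lambda$ be the orthogonal projection onto the eigenspaces of $R$ with eigenvalue at least $\lambda$. Put

$$
\mathbf Z^+=P_\lambda\mathbf Z,\qquad \mathbf Z^-=\mathbf Z-\mathbf Z^+,\qquad
\sigma_\lambda^2=\max_n(RP_\lambda)_{nn},\qquad r_\lambda=2\sigma_\lambda\sqrt{\log N}.
$$

The vectors $\mathbf Z^+$ and $\mathbf Z^-$ are independent. Note that $P_0=I$ and $\sigma_0=1$.

The part $\mathbf Z^+$ is scored by its *energy*

$$
Q_\lambda=\min\{|x|^2:\ \|\mathbf Z^+-R^{1/2}x\|_\infty\le r_\lambda\},\qquad \min\emptyset=\infty. \tag{3}
$$

The part $\mathbf Z^-$ is scored by the Berk–Jones statistic. For $\mathbf W\in\mathbb R^U$, let $p_{(1)}\le\dots\le p_{(U)}$ be the ordered p-values $2\Phi(-|W_n|)$, and let

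$$
\mathrm{BJ}(\mathbf W)=\max_{i\le U}\,U\,\mathrm{kl}_+(i/U,p_{(i)}).
$$

Here $\mathrm{kl}_+(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ if $x>p$, and it is $0$ otherwise.

Rank the coordinates by decreasing $|Z_n^+|$, breaking ties by index. When $\sigma_\lambda^2\le\frac12$, let $\mathbf W_{\lambda U}$ consist of the standardized values $Z_n^-/\sqrt{1-(RP_\lambda)_{nn}}$ at the coordinates of rank at most $U$. The score is

$$
S(\mathbf Z)=\max\Big\{\max_\lambda\frac{Q_\lambda}2,\ \ \max_{\lambda:\,\sigma_\lambda^2\le1/2}\ \max_{U\le N}\frac{\mathrm{BJ}(\mathbf W_{\lambda U})}{2\lambda}\Big\}. \tag{4}
$$

**function** Split-detect$(\mathbf X)$
  **for** $w=1,\dots,\lfloor T/2\rfloor$ and $t=w,\dots,T-w$
    **if** $S(\mathbf Z_{tw})>\log T+2\log w+4\log N$ **then output** "change" and **stop**
  **end for**
  **output** "no change"
**end function**

REMARK 1. The algorithm does not use $V$, $\Delta$ or $h$. It runs in time polynomial in $N$ and $T$, since (3) is a convex quadratic program.

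## 3 Change-point detection under spatial dependence

Let $\tau_1<\dots<\tau_J$ be the times $t$ with $\boldsymbol\mu_t\ne\boldsymbol\mu_{t+1}$, and put $\tau_0=0$, $\tau_{J+1}=T$. We use the hypotheses of [5, 8]. The null is $\Omega_0=\{\boldsymbol\mu:J=0\}$. The alternative $\Omega_1(\Delta,V,h)$ consists of all $\boldsymbol\mu$ such that, for some $j$,

$$
\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)\ge h\quad\text{and}\quad\#\{n:|\mu^n_{\tau_j+1}-\mu^n_{\tau_j}|\ge\Delta\}\ge V.
$$

The risk of an algorithm is

$$
\mathrm{Risk}(V,h)=\sup_{\Omega_0}P_{\boldsymbol\mu}(\text{Type I error})+\sup_{\Omega_1(\Delta,V,h)}P_{\boldsymbol\mu}(\text{Type II error}).
$$

Write $L=\log T$. Throughout, $\Delta>0$ and $0<\epsilon<1$ are fixed, $N\to\infty$, and $L/\log N\to\infty$. The last condition is weaker than the assumption $L\sim N^\zeta$ of [8].

For $1\le U\le N$, define the *capacity*

$$
\kappa(U)=\min\{|x|^2:\ R^{1/2}x\text{ has at least }U\text{ coordinates of absolute value}\ge1\}. \tag{5}
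$$

It is finite and nondecreasing, and $\kappa(U)\ge\max(1,U/\|R\|)$. For $R=I$ we have $\kappa(U)=U$. The use of capacity as the cost of lifting a Gaussian field, and the separation of a slowly varying part from local fluctuations, come from the theory of entropic repulsion; see [14].

For $a,c\ge0$, let

$$
\rho(a,c)=\begin{cases}0,& a\le2c,\\ a/2-c,&2c<a\le4c,\\(\sqrt a-\sqrt c)^2,&a>4c.\end{cases}
$$

This function is continuous and homogeneous of degree one, and $\rho(a,c)\ge a/2-c$. The constant in (1) is $\rho_Z(\beta,\zeta)=\rho(1-\zeta,1-\zeta-\beta)$. With $\log_+=\max(\log,0)$, put

$$
b(U)=\sqrt{2\rho\big(\log_+(U/L),\ \log_+(V/L)\big)}.
$$

Then $b$ is nondecreasing, $b(V)=0$ and $b(N)\le\sqrt{2\log N}$. The boundary is

$$
H=\frac{2z_*^2}{\Delta^2},\qquad\text{where}\quad z_*=\max_{V\le U\le N}\Big\{\sqrt{\frac{2L}{\kappa(U)}}+b(U)\Big\}. \tag{6}
$$

The two terms describe the least favourable change. It first lifts $U$ sequences together, by as much as the correlated noise does by chance somewhere in a record of length $T$. It then adds an undetectable sparse signal to about $V$ of those sequences.

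We consider two regimes.

**(A)** $\kappa(V)=o(L/\log N)$.

**(B)** $\liminf z_*^2/\log N>0$, and there are integers $\lambda=N^{o(1)}$ such that $\sigma_\lambda\to0$ and $V\log N/(\lambda L)\to\infty$.

Regime (A) imposes no structure on $R$, and in it $H\sim4L/(\kappa(V)\Delta^2)$. In (B), the condition $\sigma_\lambda\to0$ allows eigenvalues of polynomial size, provided they carry a vanishing share of each variance.

**Theorem 1.** *Assume* (2). *Let $\log h=o(L)$ and $h/B(h)\ge(1+\epsilon)H$. The Split-detect algorithm achieves the following.*

i. *Under* (A), $\mathrm{Risk}(V,h)\to0$.

ii. *Under* (B), $\mathrm{Risk}((1+\epsilon)V,h)\to0$.

**Theorem 2.** *Assume* (2), *where $\gamma$ has a fixed, continuous and positive spectral density. Let $h/B(h)\le(1-\epsilon)H$. Under either* (A) *or* (B), *every algorithm has $\liminf\mathrm{Risk}(V,h)\ge1$.*

Since $H=O(L)$, the condition $\log h=o(L)$ holds at the boundary whenever $B(\cdot)$ is bounded, as for a stationary AR(1) process. The factor $1+\epsilon$ on $V$ can be dropped when small relative changes in $V$ cause small relative changes in $H$. This is so in all the examples below.

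Take $R=I$ and $L\sim N^\zeta$. The first case of (1) is then exactly (A). In the second case, (B) holds with $\lambda=2$, and $z_*\sim b(N)$. Thus Theorem 1 contains both boundaries of [8].

The next result treats an unknown correlation matrix.

**Theorem 3.** *Let $\gamma$ be as in Theorem 2 and $L\sim N^\zeta$ with $0<\zeta<1$. Suppose it is known only that $\|R\|\le\Lambda$. Define $H_\Lambda$ in the following two cases.*

i. *When $\Lambda\le V=o(\Lambda L/\log N)$, let $H_\Lambda=4\Lambda L/(V\Delta^2)$.*

ii. *When $\Lambda=N^{\chi+o(1)}$ and $V\sim N^{1-\beta}$, with $\chi\ge0$ and $\frac{1-\zeta-\chi}2<\beta<1-\zeta-\chi$, let $H_\Lambda=4\rho_Z(\beta,\zeta+\chi)(\log N)/\Delta^2$.*

*If $\log h=o(L)$ and $h/B(h)\ge(1+\epsilon)H_\Lambda$, an algorithm using only $\Lambda$ and $\gamma$ has $\mathrm{Risk}(V,h)\to0$ uniformly over such $R$. If $h/B(h)\le(1-\epsilon)H_\Lambda$, there are such $R$ for which every algorithm has $\liminf\mathrm{Risk}(V,h)\ge1$.*

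REMARK 2. Suppose that the noise is stationary Gaussian with a spectral density matrix $F$ satisfying $f_1(x)R\preceq F(x)\preceq f_2(x)R$, where $f_1,f_2$ are fixed, even, continuous and positive, and $f_1(0)=f_2(0)=B$. Adding independent Gaussian noise turns model (2) with density $f_1$ into this model, and turns this model into (2) with density $f_2$. Since $B(h)\to B$ for both (Section 6.2), Theorems 1 and 2 give the boundary $h\sim BH$ for this model too.

## 4 Examples

The following two facts are proved in Section 6.4.

**Proposition 1.** *Let $R$ be the correlation matrix at any $N$ distinct sites of a fixed stationary field on $\mathbb Z^d$ that has a spectral density. Then $\sigma_\lambda\to0$ as $\lambda\to\infty$, uniformly in $N$ and in the sites.*

**Proposition 2.** *Suppose that $|R_{nm}|\le r(|n-m|)$ for a nonincreasing function $r$, and that the leading $U\times U$ block $R_U$ has entries $r(|n-m|)$. If $R_Uw=\mathbf 1$ has a nonnegative solution $w$, then $\kappa(U)=\sum_iw_i$.*

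In this section $L\sim N^\zeta$ with $0<\zeta<1$. By uniform continuity of $\sqrt\rho$ on compact sets, multiplying $U$ by at most $\log N$ changes $b(U)$ by $o(\sqrt{\log N})$.

### 4.1 Short memory

If $\|R\|=N^{o(1)}$, then $\kappa(U)\ge UN^{-o(1)}$, so the second boundary in (1) is unchanged. The first boundary does change. For $R_{nm}=\phi^{|n-m|}$ with fixed $0<\phi<1$, Proposition 2 applies with $w=(1,1-\phi,\dots,1-\phi,1)'/(1+\phi)$ when $U\ge2$. Hence, for $V=o(L/\log N)$,

$$
H\sim\frac{4(1+\phi)\log T}{\{(1-\phi)V+2\phi\}\Delta^2}.
$$

### 4.2 Long memory

Let $0<\alpha<1$, $d=(1-\alpha)/2$ and $R_{nm}=r(|n-m|)$, where

$$
r(k)=\prod_{j=1}^k\frac{j-1+d}{j-d}\asymp k^{-\alpha}.
$$

This is the FARIMA$(0,d,0)$ correlation. Adenstedt [15] showed that the best linear unbiased estimator of the mean from $U$ consecutive values has positive weights and variance $\Gamma(U)\Gamma(1+\alpha)/\Gamma(U+\alpha)$. By Proposition 2, $\kappa(U)$ is the reciprocal of this variance, so $\kappa(U)\sim U^\alpha/\Gamma(1+\alpha)$.

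Let $V\to\infty$ with $V\le N^{(1+\zeta)/2-\delta}$ for some $\delta>0$. Along subsequences where $V\log N/L$ is bounded, (A) holds. Where it diverges, (B) holds by Proposition 1, with $\lambda$ growing slowly. In (6), the second term is $o(z_*)$ for $U\le V\log N$, and the first term is $o(z_*)$ for larger $U$. Therefore

$$
H\sim\frac4{\Delta^2}\max\Big\{\frac{\Gamma(1+\alpha)\log T}{V^\alpha},\ \rho\big(\log(N/L),\log_+(V/L)\big)\Big\}.
$$

The second boundary in (1) thus remains valid exactly when $\beta\le1-\zeta/\alpha$. For larger $\beta$, the required spacing has order $N^{\zeta-\alpha(1-\beta)}$.

### 4.3 Group factors

Let $V$ be as in the second case of (1). Split the sequences into independent groups of size $m\ge V$, with correlation $\phi=\phi_N\in[0,1)$ within groups.

Proposition 2 gives $1/\kappa(U)=\phi+(1-\phi)/U$ for $U\le m$. For larger $U$ we have $\kappa(U)\ge U/\|R\|=U\kappa(m)/m$. Along subsequences, either $\phi L/\log N\to\infty$ and (A) holds, or $\phi\to0$ and (B) holds with $\lambda=2$. Splitting the maximum in (6) at $U=m\log N$ gives

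$$
z_*\sim\max\big\{\sqrt{2\phi\log T}+b(m),\ b(N)\big\}.
$$

So the maximum in (6) can occur strictly between $V$ and $N$, with both terms contributing. When $m=N$, a correlation as small as $\log N/\log T$ changes the constant in (1).

## 5 Discussion

Regimes (A) and (B) do not cover every case. Three situations left open are the following.

- The window $V\asymp\log T/\log N$ under short memory, which is also absent from (1).
- Dense changes with $z_*=o(\sqrt{\log N})$.
- Matrices for which (A) fails and eigenvalues of polynomial size carry a fixed share of the variance.

In the third situation formula (6) can be false, as the matrices used in the proof of Theorem 3 ii show. Theorem 3 gives the worst case there, but not the boundary for each matrix.

The lower bounds use the fact that $\Omega_1$ allows more than $V$ sequences to change. If all the other sequences were known to be constant, the upper bounds would still hold but need not be sharp.

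## 6 Appendix

Below, $g$ denotes a standard normal vector independent of everything else. We use three published results.

**Isoperimetry** (Borell [16]). If $P(g\in E)\ge\frac12$, then $P(\operatorname{dist}(g,E)>s)\le e^{-s^2/2}$ for $s>0$.

**Decoupling** (Chen, Dafnis and Paouris [17]). Let $\mathbf W$ be normal with unit variances and a covariance matrix of norm at most $\Lambda$. For nonnegative measurable $f_n$,

$$
E\prod_nf_n(W_n)\le\prod_n\big(Ef_n(W_n)^\Lambda\big)^{1/\Lambda}. \tag{7}
$$

**Paving** (Marcus, Spielman and Srivastava [18]). There is an absolute constant $C_0$ with the following property. For $0<\delta<1$ and a symmetric matrix $D$ with zero diagonal, the indices can be partitioned into at most $C_0\delta^{-4}$ sets, on each of which the principal submatrix has norm at most $\delta\|D\|$. We need only one large set, a form of the result that goes back to Bourgain and Tzafriri [19].

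### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $\mathbf Z\sim MVN(\theta,R)$ and $N\ge4$.*

(a) $P(\|P_\lambda(\mathbf Z-\theta)\|_\infty>r_\lambda)\le2/N$.

(b) *If $\theta=0$, then $P(Q_\lambda>2y)\le e^{-y}$ for $y>0$.*

(c) *The coordinate $n$ of rank $j$ satisfies $|Z_n^+|\le r_\lambda+\sqrt{Q_\lambda/\kappa(j)}$.*

PROOF. Part (a) is a union bound over $N$ normal variables of variance at most $\sigma_\lambda^2$.

For (b), write $\mathbf Z=R^{1/2}g$, so that $\mathbf Z^+=R^{1/2}P_\lambda g$. Let $E=\{v:\|R^{1/2}P_\lambda v\|_\infty\le r_\lambda\}$. By (a), $P(g\in E)\ge\frac12$. For $v\in E$, the vector $P_\lambda(g-v)$ is feasible in (3). Hence $Q_\lambda\le\operatorname{dist}(g,E)^2$, and isoperimetry applies.

For (c), let $x$ be feasible in (3). Then $R^{1/2}x$ has $j$ coordinates of absolute value at least $|Z_n^+|-r_\lambda$. By (5), $|x|^2\ge\kappa(j)(|Z_n^+|-r_\lambda)_+^2$. ∎

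**Lemma 2.** *Let $\mathbf W\in\mathbb R^U$ be normal with mean $\vartheta$, unit variances, and a covariance matrix of norm at most $\Lambda$.*

(a) *If $\vartheta=0$, then $P(\mathrm{BJ}(\mathbf W)>\Lambda y)\le Ue^{-y}$ for $y>0$.*

(b) *Put $K=\Lambda L$, and fix $a,c\ge0$ and $\nu>\rho(a,c)$. Suppose that $U\le KN^{a+o(1)}$, and that $|\vartheta_n|\ge\sqrt{2\nu\log N}$ for at least $k$ coordinates, where $k=KN^{c+o(1)}$ and $k\log N/K\to\infty$. Then $\mathrm{BJ}(\mathbf W)/K\to\infty$ in probability.*

PROOF. Let $C(p)$ be the number of p-values that are at most $p$.

(a) By (7), $Ee^{sC(p)/\Lambda}\le(1-p+pe^s)^{U/\Lambda}$. Markov's inequality, optimized over $s>0$, gives

$$
P(C(p)\ge i)\le\exp\{-U\,\mathrm{kl}_+(i/U,p)/\Lambda\}.
$$

For each $i$, take the $p$ that solves $U\,\mathrm{kl}_+(i/U,p)=\Lambda y$, and sum over $i$.

(b) We take $p=2\Phi(-\sqrt{2q\log N})=N^{-q+o(1)}$ for a suitable $q>0$.

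**Case 1**: $c=0$. Here $\nu>a$. Choose $q\in(a,\nu)$. Each of the $k$ signal coordinates has p-value at most $p$ with probability $1-o(1)$. By Markov's inequality applied to the number of failures, $C(p)\ge i:=\lceil k/2\rceil$ with probability tending to 1. On this event, since $\mathrm{kl}_+(x,p)\ge x\log(x/(ep))$,

$$
\mathrm{BJ}(\mathbf W)\ge i\log\frac{i}{eUp}\ge\frac k2\,(q-a+o(1))\log N.
$$

The right side divided by $K$ tends to infinity.

**Case 2**: $c>0$. There is $s\in(0,c)$ such that $q=(\sqrt\nu+\sqrt s)^2$ satisfies

$$
2(c-s)>a-q. \tag{8}
$$

Indeed, if $\nu<c$, take $s=\nu$ and use $\nu>a/2-c$. If $\nu\ge c$, then $(\sqrt\nu+\sqrt c)^2>a$. This is clear when $a<4c$, and follows from $\nu>(\sqrt a-\sqrt c)^2$ when $a\ge4c$. Any $s$ close enough to $c$ then works.

Every coordinate has p-value at most $p$ with probability at least $p$. For a signal coordinate this probability is at least $\Phi(-\sqrt{2s\log N})=N^{-s+o(1)}$. Since $s<q$, we get $EC(p)\ge Up+x$ with $x=KN^{c-s+o(1)}$. By (8) and $s<c$, there is $\delta>0$ such that, for large $N$,

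$$
\sqrt{EC(p)}-\sqrt{Up}\ge\frac{x}{2\sqrt{Up+x}}\ge\frac13\min\Big(\sqrt x,\frac x{\sqrt{Up}}\Big)\ge\sqrt K\,N^\delta.
$$

Let $I_n$ be the indicators that sum to $C(p)$. Apply (7) to the functions $\exp\{u(I_n-EI_n)/\Lambda\}$, and compare the terms of order $u^2$ as $u\to0$. This gives $\operatorname{Var}C(p)\le\Lambda\sum_n\operatorname{Var}I_n\le\Lambda\,EC(p)$. Hence

$$
E\big(\sqrt{C(p)}-\sqrt{EC(p)}\big)^2\le\frac{\operatorname{Var}C(p)}{EC(p)}\le\Lambda\le K.
$$

Finally, $\mathrm{kl}_+(x,p)\ge(\sqrt x-\sqrt p)_+^2$. Taking $i=C(p)$, we obtain

$$
\mathrm{BJ}(\mathbf W)\ge\big(\sqrt{C(p)}-\sqrt{Up}\big)_+^2\ge KN^{2\delta}/4
$$

with probability tending to 1. ∎

PROOF OF THEOREM 1. Let $\sigma_\lambda^2\le\frac12$. Given $\mathbf Z^+$, the ranks are fixed and the law of $\mathbf Z^-$ is unchanged. The covariance of $\mathbf Z^-$ has norm at most $\lambda$ and diagonal at least $\frac12$. So Lemma 2 applies conditionally to $\mathbf W_{\lambda U}$, with $\Lambda=2\lambda$.

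Under $\Omega_0$, Lemmas 1(b) and 2(a) give $P(S(\mathbf Z_{tw})>y)\le2N^3e^{-y}$ for $N\ge4$. Therefore

$$
P_{\boldsymbol\mu}(\text{Type I error})\le\sum_{w\ge1}T\cdot\frac{2N^3}{Tw^2N^4}\le\frac4N.
$$

Now let $\boldsymbol\mu$ be in the alternative, and let $\tau$ be a change-point as in its definition. Put $\mathbf Z=\mathbf Z_{\tau h}$ and $\theta=E\mathbf Z$. Call $n$ a signal coordinate if its mean changes by at least $\Delta$ at $\tau$. For such $n$,

$$
|\theta_n|\ge\Delta\sqrt{\frac h{2B(h)}}\ge\sqrt{1+\epsilon}\;z_*. \tag{9}
$$

The threshold for this window is $y=L+2\log h+4\log N\sim L$. The bounds below are uniform in $\boldsymbol\mu$.

PROOF OF THEOREM 1 i. Take $\lambda=0$. By Lemma 1(a) and (9), with probability tending to 1 at least $V$ coordinates have $|Z_n|\ge\sqrt{1+\epsilon}\,z_*-r_0$. Lemma 1(c) then gives

$$
Q_0\ge\kappa(V)\big(\sqrt{1+\epsilon}\,z_*-2r_0\big)_+^2.
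$$

We have $z_*^2\ge2L/\kappa(V)$, so $r_0=o(z_*)$ by (A). Hence $Q_0/2\ge(1+\epsilon-o(1))L>y$ for large $N$.

PROOF OF THEOREM 1 ii. Take $\lambda$ as in (B), so that $r_\lambda=o(z_*)$, and condition on $\mathbf Z^+$. By Lemma 1(a) we may assume that $\|\mathbf Z^+-P_\lambda\theta\|_\infty\le r_\lambda$. We may also assume that $Q_\lambda\le2y$, since otherwise the algorithm reports a change.

Let $\theta^-=\theta-P_\lambda\theta$, and let $n$ be a signal coordinate of rank $j\ge V$. By (9), Lemma 1(c) and (6),

$$
\begin{aligned}
|\theta_n^-|&\ge\sqrt{1+\epsilon}\,z_*-2r_\lambda-\sqrt{2y/\kappa(j)}\\
&\ge b(j)+\big(\sqrt{1+\epsilon}-1-o(1)\big)z_*\\
&\ge b(j)+2\eta\sqrt{\log N}
\end{aligned}
$$

for a fixed $\eta>0$ and all large $N$. There are at least $\epsilon V$ such coordinates.

Cover the ranks $V,\dots,N$ by $m$ intervals, each with endpoints in ratio at most $N^{1/m}$. Since $\sqrt\rho$ is uniformly continuous on $[0,1]^2$, we can fix $m$ so that $b$ varies by at most $\eta\sqrt{\log N}$ on each interval. One interval contains at least $k=\lceil\epsilon V/m\rceil$ of these coordinates. Let $U$ be its largest rank. Standardization does not decrease absolute means, so $\mathbf W_{\lambda U}$ has $k$ coordinates with absolute mean at least $b(U)+\eta\sqrt{\log N}$.

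We claim that the conditional probability of $\mathrm{BJ}(\mathbf W_{\lambda U})\le2\lambda y$ tends to 0 uniformly. If not, choose an offending subsequence along which

$$
\frac{\log_+(U/L)}{\log N}\to a,\qquad\frac{\log_+(V/L)}{\log N}\to c. \tag{10}
$$

Let $K=2\lambda L=LN^{o(1)}$. Then $U\le KN^{a+o(1)}$. By (B), $k=KN^{c+o(1)}$ and $k\log N/K\to\infty$. The $k$ absolute means eventually exceed $\sqrt{2\nu\log N}$ for some fixed $\nu>\rho(a,c)$. Since $2\lambda y\sim K$, this contradicts Lemma 2(b). ∎

### 6.2 Proof of Theorem 2

We use the following randomization twice. If $\|C\|\le1$ and $Y\sim MVN(v,I)$, then

$$
CY+(I-CC')^{1/2}g\sim MVN(Cv,I). \tag{11}
$$

It suffices to prove the theorem along a further subsequence of any given subsequence, so we pass to subsequences freely.

**Lemma 3.** *Assume* (A) *or* (B), *and fix $0<\eta<1$. Along a subsequence there are random vectors $x\in\mathbb R^N$ such that, with probability tending to 1:*

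(a) *$R^{1/2}x$ has at least $V$ coordinates of absolute value at least $(1-\eta)^2z_*$;*

(b) *$\log\mathcal L(x+g)\le(1-\eta)L$, where $\mathcal L$ is the density of the law of $x+g$ relative to that of $g$.*

PROOF. Let $U$ attain the maximum in (6). By (5), there are a vector $x_0$ and a set $\mathcal U$ of size $U$ such that $\theta_0=R^{1/2}x_0$ satisfies

$$
|x_0|^2=2(1-\eta)^2L,\qquad|\theta_{0n}|\ge(1-\eta)\sqrt{2L/\kappa(U)}\quad(n\in\mathcal U).
$$

We take $x=x_0+x_1$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $g$ and $x_1+g$. We first choose $x_1$ so that (a) holds and the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=o(L). \tag{12}
$$

**Case 1**: $b(U)=o(z_*)$. This always holds under (A). Take $x_1=0$. Both (a) and (12) are immediate.

**Case 2**: (B) holds and $b(U)/z_*$ is bounded away from 0. Pass to a subsequence on which (10) holds. Then $\rho(a,c)>0$, so $a>2c$. Also $U=LN^{a+o(1)}$, $V=LN^{c+o(1)}$ and $V\to\infty$.

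Let $R^-=R(I-P_\lambda)$. The off-diagonal part of its restriction to $\mathcal U$ has norm at most $\lambda$. Pave this part with parameter $1/(\lambda\log N)$, and let $\mathcal U'$ be the largest set of the partition. Its size is $U'=UN^{-o(1)}$, and

$$
\|R^-_{\mathcal U'\mathcal U'}-I\|\le\delta_N:=\sigma_\lambda^2+1/\log N\to0. \tag{13}
$$

Put $p=2V/U'$, which tends to 0. For $n\in\mathcal U'$, independently let $\xi_n=\operatorname{sgn}(\theta_{0n})$ with probability $p$ and $\xi_n=0$ otherwise. Put $\xi_n=0$ outside $\mathcal U'$. Define

$$
x_1=(1-\eta)\,b(U)\,(R^-)^{1/2}\xi,\qquad\text{so that}\quad R^{1/2}x_1=(1-\eta)\,b(U)\,R^-\xi.
$$

The number of nonzero entries of $\xi$ is $|\xi|^2=(2+o_P(1))V$. By (13), $\sum_{n\in\mathcal U'}(R^-\xi-\xi)_n^2\le\delta_N^2|\xi|^2$. So $|(R^-\xi-\xi)_n|\le\sqrt{\delta_N}$ for all but $\delta_N|\xi|^2$ indices in $\mathcal U'$. At each such index with $\xi_n\ne0$, the contributions of $x_0$ and $x_1$ have the same sign, and

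$$
|(R^{1/2}x)_n|\ge(1-\eta)(1-\sqrt{\delta_N})\,z_*.
$$

This proves (a).

By (13), the columns of $(R^-)^{1/2}$ indexed by $\mathcal U'$ form a matrix of norm at most $\sqrt{1+\delta_N}$. Put $s=(1-\eta)b(U)\sqrt{1+\delta_N}$. By (11) and the data-processing inequality,

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le U'\,\mathrm{KL}\big((1-p)N(0,1)+pN(s,1)\,\big\|\,N(0,1)\big).
$$

Let $G\sim N(0,1)$, $\ell=e^{sG-s^2/2}$ and $W=1-p+p\ell$, and let $1<\omega\le2$. Jensen's inequality gives $EW^{\omega-1}\le1$, and subadditivity gives $W^{\omega-1}\le1+(p\ell)^{\omega-1}$. Hence

$$
EW^\omega=(1-p)EW^{\omega-1}+pE[\ell W^{\omega-1}]\le1+p^\omega e^{\omega(\omega-1)s^2/2}.
$$

The one-dimensional divergence is $E[W\log W]$, which is at most $(\omega-1)^{-1}\log EW^\omega$ by Jensen's inequality. With $\nu=(1-\eta)^2\rho(a,c)$, it follows that

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{U'p^\omega e^{\omega(\omega-1)s^2/2}}{\omega-1}=L\,N^{\omega(\omega-1)\left[\nu-\frac a\omega+\frac c{\omega-1}\right]+o(1)}.
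$$

For $a>2c$, we have $\rho(a,c)=\sup_{1<\omega\le2}\big[\frac a\omega-\frac c{\omega-1}\big]$. The supremum is attained at $\omega=\min\{2,\sqrt a/(\sqrt a-\sqrt c)\}$ if $c>0$, and is approached as $\omega\downarrow1$ if $c=0$. Since $\nu<\rho(a,c)$, some fixed $\omega$ makes the exponent negative. This proves (12).

It remains to prove (b) in both cases. Let $\mathcal L_1=d\mathbb P_1/d\mathbb P_0$ and $Y=x_1+g$. Then

$$
\log\mathcal L(x_0+Y)=(1-\eta)^2L+x_0'Y+\log\mathcal L_1(Y).
$$

Let $\delta=\eta(1-\eta)/2$. The events $\{x_0'Y>\delta L\}$ and $\{\log\mathcal L_1(Y)>\delta L\}$ have $\mathbb P_0$-probability at most $e^{-\delta^2L/4}$ and $e^{-\delta L}$ respectively. For any event $E$, data processing gives

$$
\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.
$$

By (12), both events have $\mathbb P_1$-probability tending to 0. This proves (b). ∎

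PROOF OF THEOREM 2. Write $\gamma(k)=\frac1{2\pi}\int_{-\pi}^\pi f(u)e^{iku}du$ and $B=f(0)$. Let $\Sigma$ be the $T\times T$ temporal covariance matrix. Divide time into $M=\lfloor T/(2h)\rfloor$ blocks of length $2h$. Let $\psi_k$ equal $-(2h)^{-1/2}$ on the first half of block $k$, equal $(2h)^{-1/2}$ on its second half, and vanish elsewhere. These vectors are orthonormal.

Any $v$ in their span, extended by zero, satisfies $\sum_t(v_{t+1}-v_t)^2\le4|v|^2/h$. For continuous $\varphi$ and $\delta>0$, there is $C_\delta$ with $|\varphi(u)-\varphi(0)|\le\delta+C_\delta|1-e^{iu}|^2$ on $[-\pi,\pi]$. Writing $\hat v(u)=\sum_tv_te^{itu}$, Parseval's identity gives

$$
\frac1{2\pi}\int\varphi\,|\hat v|^2=(\varphi(0)+o(1))|v|^2\quad\text{as }h\to\infty,
$$

uniformly over the span. Taking $\varphi=f$ shows that $B(h)=\psi_1'\Sigma\psi_1\to B$. Taking $\varphi=1/f$ and using the Cauchy–Schwarz inequality shows that

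$$
v'\Sigma^{-1}v=\sup_{w\ne0}\frac{(w'v)^2}{w'\Sigma w}\le\frac1{2\pi}\int\frac{|\hat v|^2}f=\frac{1+o(1)}B|v|^2. \tag{14}
$$

Since $H\to\infty$ and $\Omega_1$ shrinks as $h$ grows, we may enlarge $h$ to $\lfloor(1-\epsilon/2)BH\rfloor$. Then $h\to\infty$ and $h=O(L)$, so $M=T^{1-o(1)}$. Fix $\eta>0$ with $(1-\eta)^3\ge\sqrt{1-\epsilon/2}$.

Under the null take $\boldsymbol\mu=0$. Under the alternative, draw $x$ from Lemma 3, independently draw $k$ uniformly from $\{1,\dots,M\}$, and set

$$
\boldsymbol\mu_t=(1-\eta)\sqrt B\,\psi_k(t)\,R^{1/2}x.
$$

The jump at the middle of block $k$ is $(1-\eta)\sqrt{2B/h}\,R^{1/2}x$, and every other change-point is at distance at least $h$. By Lemma 3(a) and the choice of $\eta$, $\boldsymbol\mu\in\Omega_1(\Delta,V,h)$ with probability tending to 1.

Consider independent standard normal vectors $Y_1,\dots,Y_M\in\mathbb R^N$, with $x$ added to $Y_k$ under the alternative. By (14), the matrix

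$$
C=(1-\eta)\sqrt B\,\Sigma^{-1/2}[\psi_1,\dots,\psi_M]
$$

has norm at most 1 for large $N$. Apply (11) independently to each row of $[Y_1,\dots,Y_M]$. Then multiply the resulting $N\times T$ matrix by $R^{1/2}$ on the left and by $\Sigma^{1/2}$ on the right. This reproduces the law of the data under both hypotheses. It therefore suffices to show that the two laws of $(Y_1,\dots,Y_M)$ merge in total variation.

Their likelihood ratio is $\bar{\mathcal L}=M^{-1}\sum_k\mathcal L(Y_k)$. Let $\mathcal L'=\mathcal L\,\mathbf 1\{\mathcal L\le T^{1-\eta}\}$. By Lemma 3(b), $E_0\mathcal L'\to1$. Also $\operatorname{Var}_0\mathcal L'\le T^{1-\eta}$. Thus

$$
E_0|\bar{\mathcal L}-1|\le2(1-E_0\mathcal L')+\sqrt{T^{1-\eta}/M}\to0.\qquad∎
$$

### 6.3 Proof of Theorem 3

For the upper bound, replace the score (4) in the algorithm by

$$
\max\Big\{\frac1{2\Lambda}\sum_n(|Z_n|-r_0)_+^2,\ \frac{\mathrm{BJ}(\mathbf Z)}\Lambda\Big\}.
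$$

If $x$ is feasible in (3) with $\lambda=0$, then $\sum_n(|Z_n|-r_0)_+^2\le|R^{1/2}x|^2\le\Lambda|x|^2$. So the first term is at most $Q_0/2$. Lemmas 1(b) and 2(a) bound the Type I error by $4/N$ as before.

In case i, the signal coordinates have $|\theta_n|\ge\sqrt{2(1+\epsilon)\Lambda L/V}$, which is of larger order than $r_0$. By Lemma 1(a), the first term is at least $(1+\epsilon-o(1))L$ with probability tending to 1. In case ii, apply Lemma 2(b) with $U=N$, $k=V$, $a=1-\zeta-\chi$ and $c=a-\beta$. Both arguments hold along any sequence of matrices with $\|R\|\le\Lambda$, and hence uniformly.

For the lower bound in case i, let $R$ have one equicorrelated block of size $V$ with largest eigenvalue $\Lambda$, and be the identity elsewhere. By Proposition 2, $\kappa(V)=V/\Lambda$. So (A) holds, and Theorem 2 applies.

In case ii, form $N'=\lfloor N/m\rfloor$ independent groups of $m=\lfloor\Lambda\rfloor$ identical sequences. Let the remaining sequences be independent with mean zero. The idea that strong dependence acts like repeated observations appears in [11]. The problem reduces to $N'$ independent sequences, of which $V'=\lceil V/m\rceil$ change. For this problem (B) holds, and

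$$
z_*^2\sim2\rho\big(\log(N'/L),\log(V'/L)\big)\sim2\rho_Z(\beta,\zeta+\chi)\log N.
$$

Theorem 2 completes the proof. ∎

### 6.4 Proofs of Propositions 1 and 2

PROOF OF PROPOSITION 1. Take the spectral density with respect to the uniform probability measure on the torus, and truncate it at $\sqrt\lambda$. Let $A$ be the resulting covariance matrix at the given sites. Then $0\preceq A\preceq R$ and $\|A\|\le\sqrt\lambda$. By monotone convergence, the common diagonal entry of $A$ tends to 1 as $\lambda\to\infty$.

The function $\varphi(x)=\lambda-\lambda^2/(\lambda+x)$ is operator monotone, so

$$
\varphi(R)\succeq\varphi(A)\succeq A/(1+\lambda^{-1/2}).
$$

Also $x\mathbf 1\{x\ge\lambda\}\le2(x-\varphi(x))$ for $x\ge0$. Hence $(RP_\lambda)_{nn}\le2\{1-A_{nn}/(1+\lambda^{-1/2})\}\to0$. ∎

PROOF OF PROPOSITION 2. Let $s=\sum_iw_i=w'R_Uw$. Pad $w$ with zeros and take $x=R^{1/2}w$. Then $|x|^2=s$, and the first $U$ coordinates of $R^{1/2}x$ equal 1. So $\kappa(U)\le s$.

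Conversely, suppose that $\theta=R^{1/2}x$ has $|\theta_{n_i}|\ge1$ for $n_1<\dots<n_U$. Let $v$ have entry $w_i\operatorname{sgn}(\theta_{n_i})$ at $n_i$, and zeros elsewhere. Since $|n_i-n_j|\ge|i-j|$, we have $v'Rv\le w'R_Uw=s$. Therefore $s\le v'\theta\le\sqrt s\,|x|$, and $|x|^2\ge s$. ∎
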